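\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bS}{\bm{\Sigma}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A sharp bound on the price of power enhancement: From $p$-norms to all tests of a Gaussian mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests of many moment equalities are often combined by sharing the size among them. This works if each test keeps its power at a smaller size, a property that has been verified for particular statistics and that can fail under correlation. We show that, in the Gaussian model with known covariance matrix, \emph{every} test of a zero mean can be replaced by a test of any smaller size that, at all alternatives simultaneously, loses no more power than a one-sided $z$-test of the same power would. The bound is sharp, non-asymptotic and valid in every dimension. As a result, any countable family of tests, each of asymptotic size below one, is dominated in terms of consistency by a single test of prescribed size. Any two $5\%$ tests can be merged into one at a power loss of at most $0.1252$, a number that cannot be replaced by $0.1251$. We also obtain a test dominating all $p$-norm based tests, $p\in[2,\infty]$, under arbitrary correlation.

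Our tests come from an existence argument, but have convex acceptance regions. The power bound therefore carries over asymptotically to $d$ moment equalities with unknown covariance matrix, under i.i.d.\ sampling, a fourth moment bound and $d^{5/2}\log^2(n)/n\to0$.
\end{abstract}

\section{Introduction}

A candidate value of a structural parameter is frequently assessed through a large number $d$ of moment equalities. Regressions with many instruments and experiments with many outcomes are leading cases. When $d$ grows with the sample size, no test is powerful in all directions, cf.~\cite{kp19}, and it has become common to combine several tests. The power enhancement principle of \cite{fan} adds a component aimed at sparse alternatives to a quadratic statistic. \cite{kp23,kp24} go further and combine a growing number of $p$-norms.

The components of such a combination must share the available size. Its quality is therefore governed by one question: \emph{how much power is lost when the size of a test is lowered?} For $p$-norms of the whitened sample moments, \cite{kp24} give two answers. First, the set of alternatives against which the test is consistent does not shrink. This underlies their Theorem~4.1, by which one test dominates all $p$-norm based tests. Second, for finite $p$, lowering the size from $a$ to $\alpha$ asymptotically costs at most $[\Phi^{-1}(a)-\Phi^{-1}(\alpha)]/\sqrt{2\pi}$ in power, where $\Phi$ is the standard normal cdf. Together with a different bound for $p=\infty$, this gives their Theorem~4.2.

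Both answers are read off from limit distributions, and are tied to the statistics and to the whitening. For the $2$-norm of correlated moments, halving the size by raising the critical value can take the asymptotic power from $1$ to $0.28$, cf.~Section~\ref{sec:factor}. For a general test there is no limit distribution to consult.

In this paper we show that the question has an answer valid for all tests, provided that the rejection region may change its shape. Suppose one observes $\bm X\sim\mathsf N_d(\bt,\bS)$ with $\bS$ known and tests $\bt=\bm0_d$. Write $\pi_\varphi$ for the power function of a test $\varphi$. \emph{For every test $\varphi$ of size $a\in(0,1)$ and every $\alpha\in(0,a]$ there is a test $\psi$ of size $\alpha$ such that}
\begin{equation}\label{eq:intro}
\pi_\psi(\bt)\ \ge\ \Phi\bigl(\Phi^{-1}(\pi_\varphi(\bt))-\Phi^{-1}(a)+\Phi^{-1}(\alpha)\bigr)\qquad\text{for all }\bt\in\R^d.
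\end{equation}
The right-hand side describes exactly what happens to a one-sided $z$-test. In this sense, the most elementary test is also the one whose size is most expensive to lower.

\subsection{Summary of results}

Inequality \eqref{eq:intro} is established in Theorem~\ref{thm:main}. It imposes no condition on $\varphi$ or $d$, and $\psi$ uses the same data as $\varphi$. Corollary~\ref{cor:general} records two general consequences. The textbook sample size formula for the $z$-test bounds the cost of reducing the error probabilities against any set of alternatives. Furthermore, a sequence of Gaussian location mixtures that is contiguous to the null is automatically mutually contiguous with it.

Theorem~\ref{thm:comb} turns \eqref{eq:intro} into a power enhancement principle for arbitrary countable families of tests. Both the dominance property and the loss bound that \cite{kp24} obtain for finite $p$ can be achieved for every such family, the loss bound without any asymptotics. We also show that our bound is nearly the best possible.

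Section~\ref{sec:pnorm} treats $p$-norms of moments that are standardized but arbitrarily correlated. For $p\in[2,\infty)$ we characterize the alternatives that are detected consistently at every size. We then obtain one test that dominates the tests of all exponents $p\in[2,\infty]$ and all sizes. Section~\ref{sec:moments} transfers the power bound to non-Gaussian moments with estimated covariance matrix. This is done first under the assumptions of \cite{kp24}, and then without bounds on the eigenvalues, under i.i.d.\ sampling, a fourth moment bound and $d^{5/2}\log^2(n)/n\to0$.

Two limitations should be kept in mind. The null hypothesis specifies the entire mean vector, so that moment inequalities are not covered. Moreover, unlike the test of \cite{kp24}, our tests are not given in closed form, and we make no claim that they can be computed efficiently.

Earlier combination results concern specific statistics. Examples are the sums of powers and $U$-statistics in \cite{xu}, \cite{he} and \cite{zhao}, the marginal and conditional statistics in \cite{ghosh}, and the tests for instrumental variable models in \cite{lim} and \cite{navjeevan}. The closest antecedent of \eqref{eq:intro} known to us is numerical: for the detection of one of several orthogonal signals, \cite{nolte} found curves of power against size whose slope on normal probability scales is below one. We are not aware of a general result of this kind.

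The proof rests on an inequality for the rejection regions of likelihood ratio tests, Lemma~\ref{lem:key}. To prove it, we follow the Gaussian isoperimetric function along the heat flow. This device is due to \cite{bakry}, with martingale versions in \cite{capitaine}, \cite{barthe} and \cite{eldan}. Our contribution is to compare the flows under the null and under the alternatives through an identity that expresses the optimality of the rejection region. The passage from the lemma to \eqref{eq:intro} is an invariance argument in the spirit of \cite{nagumo}. That convex acceptance regions suffice in this testing problem goes back to \cite{birnbaum}.

\section{The problem}\label{sec:problem}

Let $\bm Y_{1,n},\dots,\bm Y_{n,n}\in\R^d$ be the moment functions evaluated at the observations and at the candidate parameter, and let $\bm\mu_n$ be their common mean. The hypothesis is $\bm\mu_n=\bm0_d$. Tests are based on $\bm H_n=n^{-1/2}\sum_{i=1}^n\bm Y_{i,n}$, whose covariance matrix we denote by $\bS_n$. Until Section~\ref{sec:moments} we study the Gaussian version of this problem,
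\begin{equation}\label{eq:model}
\bm X\sim\mathsf N_d(\bt,\bS),\qquad H_0:\bt=\bm0_d\quad\text{against}\quad H_1:\bt\ne\bm0_d,
\end{equation}
where $d\in\N$ and the known positive definite matrix $\bS$ are arbitrary.

A test is a Borel function $\varphi:\R^d\to[0,1]$. Its power function is $\pi_\varphi(\bt)=\E_{\bt}\varphi(\bm X)$, and its size is $\pi_\varphi(\bm0_d)$. We call a test \emph{convex} if it is the indicator of the complement of a closed convex set. If the size lies in $(0,1)$, then so does the power, and we define the \emph{implied noncentrality}
\[
\nu_\varphi(\bt)=\Phi^{-1}(\pi_\varphi(\bt))-\Phi^{-1}(\pi_\varphi(\bm0_d)).
\]
This is the mean shift at which a one-sided $z$-test of the same size has the same power. For $c\ge0$ let
\[
T_c(u)=\Phi(\Phi^{-1}(u)-c),\qquad u\in[0,1],
\]
with $T_c(0)=0$ and $T_c(1)=1$. The derivative of $T_c$ is $\exp(c\Phi^{-1}(u)-c^2/2)$. Hence $T_c$ is continuous, increasing and convex, and
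\begin{equation}\label{eq:additive}
u-T_c(u)\le2\Phi(c/2)-1\le c/\sqrt{2\pi}.
\end{equation}
In asymptotic statements $d$ and $\bS$ may depend on $n$ in any way, unless stated otherwise. A sequence of tests $\varphi_n$ is consistent against $\bt_n$ if $\pi_{\varphi_n}(\bt_n)\to1$.

\subsection{Examples}

\subsubsection{Many instruments}\label{sec:iv}
In the linear instrumental variable model, $\bm Y_{i,n}$ is the vector of instruments multiplied by the residual under the null. The Anderson--Rubin test uses the $2$-norm of the whitened moments, and \cite{kp24} use all $p$-norms of the same vector. The sup-score test of \cite{belloni} instead standardizes each moment separately and leaves the correlation in place. Whitening changes which alternatives are sparse, so one would like to combine tests of both kinds.

\subsubsection{Moments with a common factor}\label{sec:factor}
Let $X_j=\theta_j+(Z_0+Z_j)/\sqrt2$ with independent standard normal $Z_0,\dots,Z_d$, and let $\theta_j=(-1)^jt$. As $d\to\infty$,
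\[
d^{-1}\|\bm X\|_2^2\to t^2+(Z_0^2+1)/2\qquad\text{in probability}.
\]
Thus the $2$-norm based test of size $a$ has asymptotic power $\P(Z_0^2>q_a-2t^2)$, where $q_a$ is the $(1-a)$-quantile of $\chi_1^2$. Choose $2t^2=q_{0.05}$. At size $0.05$ the test is consistent, whereas at size $0.025$ its power tends to approximately $0.277$. The first of the two answers described in the introduction therefore fails under correlation. The example also shows that \eqref{eq:intro} cannot in general be achieved by raising a critical value.

\section{The cost of lowering the size of a test}\label{sec:main}

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, let $0<\alpha\le a<1$ and let $\varphi$ be a test of size $a$. Set $c=\Phi^{-1}(a)-\Phi^{-1}(\alpha)$. There exists a convex test $\psi$ with the following properties.
\begin{enumerate}
\item Size control: $\pi_\psi(\bm0_d)=\alpha$.
\item Power: $\pi_\psi(\bt)\ge T_c(\pi_\varphi(\bt))$, that is $\nu_\psi(\bt)\ge\nu_\varphi(\bt)$, for every $\bt\in\R^d$.
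\item Stronger signals: $\nu_\psi(t\bt)\ge t\,\nu_\varphi(\bt)$ for every $\bt\in\R^d$ and $t\ge1$.
\end{enumerate}
\end{theorem}

Parts 1 and 2 say that the whole function $\nu_\varphi$ can be preserved while the size is lowered. The inequality $\pi_\psi\ge T_c(\pi_\varphi)$ can also be achieved if the size of $\varphi$ is only known to be at most $a$, since $\varphi$ can first be increased to a test of size $a$.

The theorem is sharp. If $\varphi$ is the Neyman--Pearson test against some $\bt\ne\bm0_d$, then $\nu_\varphi(\bt)=\|\bS^{-1/2}\bt\|_2$, and no test of any size has an implied noncentrality above $t\|\bS^{-1/2}\bt\|_2$ at $t\bt$. Parts 2 and 3 then hold with equality at this $\bt$.

\begin{remark}
The condition $\alpha\le a$ cannot be dropped. Let $d=1$ and $\bS=1$. Since $\cosh\ge1$, every test $\psi$ of size $\alpha$ accepts with probability at least $e^{-\theta^2/2}(1-\alpha)$ under $\theta$ or under $-\theta$. Hence the largest attainable value of $\nu_\psi(\theta)\wedge\nu_\psi(-\theta)$ tends to zero as $\alpha\to1$, whereas this minimum is positive for a two-sided $z$-test and $\theta\neq0$. Nor does the theorem hold in all models. When testing the uniform distribution on $[0,1]$ against that on $[0,a]$, the best power is $1$ at size $a$, but $\alpha/a$ at size $\alpha<a$.
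\end{remark}

\subsection{An inequality for likelihood ratio tests}

Let $I(u)=\Phi'(\Phi^{-1}(u))$, with $I(0)=I(1)=0$, be the Gaussian isoperimetric function. It enters because $\partial_cT_c(u)=-I(T_c(u))$. The following lemma is the infinitesimal form of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:key}
Let $\bm Z\sim\mathsf N_d(\bm0_d,\mathbf I_d)$, let $\bt_1,\dots,\bt_N\in\R^d$ and let $w_0,\dots,w_N\ge0$. Define
\begin{equation}\label{eq:f}
f(\bm x)=\sum_{i=1}^Nw_i\exp\bigl(\bt_i'\bm x-\|\bt_i\|_2^2/2\bigr)-w_0,\qquad A=\{\bm x:f(\bm x)>0\}.
\end{equation}
Then
\[
w_0\,I\bigl(\P(\bm Z\in A)\bigr)\le\sum_{i=1}^Nw_i\,I\bigl(\P(\bm Z+\bt_i\in A)\bigr).
\]
\end{lemma}

For finitely many alternatives, the attainable vectors of size and power form a convex set, and its boundary points correspond to regions $A$ as in \eqref{eq:f}. The lemma says that the flow generated by $T_c$ does not point outwards at any of these points. It matters that $I$ is applied to each alternative separately. As $I$ is concave, the corresponding inequality for the weighted average power is weaker, and would not suffice for our proof of a bound holding at all alternatives at once.

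\subsection{Sample sizes and contiguity}

\begin{corollary}\label{cor:general}
\begin{enumerate}
\item Sample size: Suppose that at sample size $n$ one observes $\bm X\sim\mathsf N_d(\sqrt n\bm\mu,\bS)$, and that some test of size $a$ then has power at least $b$ against every $\bm\mu$ in a set $\mathcal M$. Let $0<\alpha\le a<b\le\beta<1$. Then size $\alpha$ and power at least $\beta$ against every $\bm\mu\in\mathcal M$ are attainable at every sample size
\[
n'\ge n\left(\frac{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)}{\Phi^{-1}(b)-\Phi^{-1}(a)}\right)^2.
\]
\item Contiguity: Let $P_n=\mathsf N_d(\bm0_d,\bS_n)$ and $Q_n=\int\mathsf N_d(\bt,\bS_n)\,\Pi_n(\mathrm d\bt)$ for arbitrary probability measures $\Pi_n$. Either $P_n$ is contiguous with respect to $Q_n$, or their total variation distance tends to one along a subsequence. In particular, if $Q_n$ is contiguous with respect to $P_n$, then the two sequences are mutually contiguous.
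\end{enumerate}
\end{corollary}

For example, moving from size $0.05$ to size $0.005$ at power $0.8$ never requires increasing the sample size by a factor above $1.89$. This is so for every set of alternatives, be it sparse, dense or without any structure.

\section{A test dominating any countable family of tests}\label{sec:comb}

Let $\varphi_1,\varphi_2,\dots$ be finitely or countably many tests, where $\varphi_i$ has size at most $a_i\in(0,1)$. Given $\alpha\in(0,1)$, choose $\alpha_i$ and define $c_i$ according to
\begin{equation}\label{eq:alloc}
0<\alpha_i\le a_i,\qquad\sum_i\alpha_i\le\alpha,\qquad c_i=\Phi^{-1}(a_i)-\Phi^{-1}(\alpha_i).
\end{equation}

\begin{theorem}\label{thm:comb}
In the model \eqref{eq:model} the following holds.
\begin{enumerate}
\item Combination: There is a convex test $\psi$ of size $\alpha$ such that, for every $i$ and every $\bt\in\R^d$,
\begin{equation}\label{eq:comb}
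\pi_\psi(\bt)\ \ge\ T_{c_i}(\pi_{\varphi_i}(\bt))\ \ge\ \pi_{\varphi_i}(\bt)-\bigl(2\Phi(c_i/2)-1\bigr).
\end{equation}
\item Size required: Let $\bS=\mathbf I_d$ and $\varphi_i(\bm x)=\one\{x_i>\Phi^{-1}(1-a_i)\}$ for $i\le d$. Every test satisfying the first inequality in \eqref{eq:comb} for all $i\le d$ and all $\bt$ has size at least $1-\prod_{i\le d}(1-\alpha_i)$.
\item Two tests: For any two tests of size $0.05$ there is a test of size $0.05$ whose power is nowhere more than $0.1252$ below the larger of their powers. This statement is false with $0.1251$ in place of $0.1252$.
\end{enumerate}
\end{theorem}

By Part 2, the constraint $\sum_i\alpha_i\le\alpha$ cannot in general be relaxed beyond $\sum_i\alpha_i\le-\log(1-\alpha)$, which is about $0.0513$ for $\alpha=0.05$.

In view of \eqref{eq:additive}, the loss in \eqref{eq:comb} is at most $c_i/\sqrt{2\pi}$. This is the asymptotic bound for finite $p$ in Theorem~4.2 of \cite{kp24}, which is thus available for all tests. For $p=\infty$, the bound they prove for their explicit test is $\log[\log(1-\alpha)/\log(1-\alpha_\infty)]$, where $\alpha_\infty$ is the size given to the supremum-norm. It equals about $0.706$ for $\alpha=0.05$ and $\alpha_\infty=0.025$, where \eqref{eq:comb} gives $0.1252$.

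\begin{corollary}\label{cor:cons}
Consider any sequence of models \eqref{eq:model}. For every $i\in\N$ let $\varphi_{n,i}$ be tests with $\limsup_n\pi_{\varphi_{n,i}}(\bm0_d)<1$.
\begin{enumerate}
\item Dominance: For every $\alpha\in(0,1)$ there are convex tests $\psi_n$ of size $\alpha$ such that, for every $i$ and every sequence $\bt_n$,
\[
\pi_{\varphi_{n,i}}(\bt_n)\to1\qquad\text{implies}\qquad\pi_{\psi_n}(\bt_n)\to1.
\]
\item Components of asymptotic size zero: If $\inf_{\bt\in\Theta_n}\pi_{\varphi_{n,1}}(\bt)\to1$ for non-empty sets $\Theta_n$, then there are convex tests $\psi_n$ with $\pi_{\psi_n}(\bm0_d)\to0$ and $\inf_{\bt\in\Theta_n}\pi_{\psi_n}(\bt)\to1$.
\end{enumerate}
\end{corollary}

Part 1 shows that whether a collection of sequences of alternatives can be detected by one test does not depend on the size, and that this property is preserved under countable unions. It does not extend to all uncountable families, since for $\bS=\mathbf I_d$ and $d\to\infty$ no test dominates all others, cf.~Theorem~2.1 in \cite{kp23}.

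Part 2 concerns the original principle of \cite{fan}, which asks for an enhancement component of asymptotic size zero. Such a component exists for $\Theta_n$ as soon as some test with size bounded away from one is uniformly consistent over $\Theta_n$.

\section{$p$-norm based tests under arbitrary correlation}\label{sec:pnorm}

Call a $k\times d$ matrix $\bm W$ a \emph{weighting matrix} if $\bm R=\bm W\bS\bm W'$ has unit diagonal. Examples are $\bS^{-1/2}$ and $\mathrm{diag}(\bS)^{-1/2}$, cf.~Section~\ref{sec:iv}. The correlation matrix $\bm R$ is unrestricted and may be singular. For $p\in[2,\infty]$ and $a\in(0,1)$, let $\varphi^{\bm W}_{p,a}$ be the test of size $a$ of the form $\one\{\|\bm W\bm X\|_p>\kappa\}$. Bootstrap critical values for statistics of this type are studied in \cite{giessing}. We write $\|\cdot\|_F$ for the Frobenius norm and, following \cite{kp23}, set $g_p(x)=x^2\vee|x|^p$.

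\begin{theorem}\label{thm:pnorm}
Consider any sequence of models \eqref{eq:model}.
\begin{enumerate}
\item Consistency: Let $p\in[2,\infty)$, let $\bm W_n$ be weighting matrices with correlation matrices $\bm R_n$, and set $\bm\vartheta_n=\bm W_n\bt_n$. The tests $\varphi^{\bm W_n}_{p,a}$ are consistent against $\bt_n$ for every $a\in(0,1)$ if and only if
\[
\frac{\sum_jg_p(\vartheta_{j,n})}{\|\bm R_n\|_F}\to\infty.
\]
\item Dominance: Let $\alpha\in(0,1)$ and let $\bm W_{n,l}$, $l\in\N$, be weighting matrices. There are convex tests $\psi_n$ of size $\alpha$ that are consistent against $\bt_n$ whenever $\varphi^{\bm W_{n,l}}_{p,a}$ is, for some $l\in\N$, $p\in[2,\infty]$ and $a\in(0,1)$.
\end{enumerate}
\end{theorem}

For $\bm R_n=\mathbf I_d$ the criterion in Part 1 is that of \cite{kp23,kp24}, and for $p=2$ the role of $\|\bm R_n\|_F$ is classical, cf.~\cite{bai}. Under correlation, a test of one given size can be consistent even though the ratio stays bounded, as in Section~\ref{sec:factor}. Part 2 covers these alternatives as well. Its proof combines Theorem~\ref{thm:comb} with Lemma~\ref{lem:cover}, which bounds the continuum of $p$-norm based tests by a countable family, uniformly over all correlation matrices.

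\section{Many moment equalities}\label{sec:moments}

We return to the moments $\bm H_n$ of Section~\ref{sec:problem} and write $\bt_n=\sqrt n\bS_n^{-1/2}\bm\mu_n$. Throughout this section $\alpha$, $a_i$, $\alpha_i$ and $c_i$ are as in \eqref{eq:alloc} and do not depend on $n$. Because our tests are convex, Gaussian approximations over convex sets apply to them, even if the tests being combined are not convex.

\subsection{Tests based on whitened moments}

The following is Assumption~3.3 of \cite{kp24}, who give primitive conditions for it. The estimator $\hat\bS_n$ is symmetric and positive semidefinite, and inverses are Moore--Penrose inverses.

\begin{assumption}\label{as:kp}
It holds that $d\to\infty$, the eigenvalues of $\bS_n$ are bounded away from zero and infinity, and $\|\hat\bS_n-\bS_n\|_2=O_\P(r_n)$ with $d^{3/4}r_n\to0$. Furthermore, for $\bm Z\sim\mathsf N_d(\bm0_d,\mathbf I_d)$, one has $\P(\bS_n^{-1/2}\bm H_n\in C)-\P(\bm Z+\bt_n\in C)\to0$ uniformly over convex Borel sets $C$.
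\end{assumption}

\begin{theorem}\label{thm:white}
Let $\varphi_{n,i}$ be tests of size at most $a_i$ in the model \eqref{eq:model} with $\bS=\mathbf I_d$. There are convex tests $\psi_n$, not depending on the distribution of the data, such that under Assumption~\ref{as:kp} the test $\hat\psi_n=\psi_n(\hat\bS_n^{-1/2}\bm H_n)$ has the following properties.
\begin{enumerate}
\item Size control: If $\bm\mu_n=\bm0_d$ for all $n$, then $\E\hat\psi_n\to\alpha$.
\item Power: $\liminf_n\bigl[\E\hat\psi_n-T_{c_i}(\pi_{\varphi_{n,i}}(\bt_n))\bigr]\ge0$ for every $i$. If the $\varphi_{n,i}$ are convex, then $\pi_{\varphi_{n,i}}(\bt_n)$ may be replaced by the actual rejection probability $\E\varphi_{n,i}(\hat\bS_n^{-1/2}\bm H_n)$.
\end{enumerate}
\end{theorem}

\subsection{Arbitrary covariance matrices via sample splitting}

The tests of Section~\ref{sec:pnorm} depend on the covariance matrix in other ways than through whitening. To cover them, we estimate it from a vanishing fraction of the sample.

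\begin{assumption}\label{as:iid}
For each $n$ the $\bm Y_{i,n}$ are i.i.d.\ and $\bS_n$ is positive definite. For some constant $L$ one has $\E\|\bS_n^{-1/2}(\bm Y_{1,n}-\bm\mu_n)\|_2^4\le Ld^2$, and $d^{5/2}\log^2(n)/n\to0$.
\end{assumption}

Let $m=\lceil n^{1/2}d^{7/8}\rceil$ and let $\tilde\bS_n$ be the sample covariance matrix of the first $m$ observations.\footnote{To avoid questions of measurability, we round the sample covariance matrix $\bm S$ measurably to a positive definite matrix $\tilde\bS_n$ with rational entries and $\|\bm S^{-1/2}\tilde\bS_n\bm S^{-1/2}-\mathbf I_d\|_F\le1/n$. If $\bm S$ is singular, we set $\tilde\bS_n=\mathbf I_d$.} For each of its possible values $\bm\Gamma$, let $\varphi_{n,i}(\cdot\,;\bm\Gamma)$ be a test of size at most $a_i$ under $\mathsf N_d(\bm0_d,\bm\Gamma)$. Our benchmark is the power these plug-in tests have when applied to Gaussian moments based on all $n$ observations:
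\[
b_{n,i}=\E\varphi_{n,i}(\bm G_n;\tilde\bS_n),\qquad\bm G_n\sim\mathsf N_d(\sqrt n\bm\mu_n,\bS_n)\text{ independent of }\tilde\bS_n.
\]

\begin{theorem}\label{thm:split}
There are tests $\tilde\psi_n$ based on $\bm Y_{1,n},\dots,\bm Y_{n,n}$, not depending on their distribution, with the following properties under Assumption~\ref{as:iid}.
\begin{enumerate}
\item Size control: If $\bm\mu_n=\bm0_d$ for all $n$, then $\E\tilde\psi_n\to\alpha$.
\item Power: $\liminf_n\bigl[\E\tilde\psi_n-T_{c_i}(b_{n,i})\bigr]\ge0$ for every $i$. In particular, $b_{n,i}\to1$ implies $\E\tilde\psi_n\to1$.
\end{enumerate}
\end{theorem}

One may take the $\varphi_{n,i}$ to be the families of Lemma~\ref{lem:cover} for the weighting matrices $\bm\Gamma^{-1/2}$ and $\mathrm{diag}(\bm\Gamma)^{-1/2}$. Then $\tilde\psi_n$ is consistent whenever the benchmark power of some $p$-norm based test tends to one, whether the moments are whitened or only standardized. In the setting of Section~\ref{sec:iv}, this includes plug-in versions of both the Anderson--Rubin and the sup-score test.

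\appendix
\numberwithin{equation}{section}

\section{Notation}

Below, $\bm Z$ is a standard normal vector of the appropriate dimension and $Z$ is a standard normal variable. The function $I$ is continuous on $[0,1]$ and bounded by one. On $(0,1)$ it is smooth and positive, with $I''=-1/I$. We use the inequality of \cite{ehrhard}: for convex sets $K_1,K_2$ with $\P(\bm Z\in K_j)\in(0,1)$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:ehrhard}
\Phi^{-1}\bigl(\P(\bm Z\in\lambda K_1+(1-\lambda)K_2)\bigr)\ge\lambda\Phi^{-1}\bigl(\P(\bm Z\in K_1)\bigr)+(1-\lambda)\Phi^{-1}\bigl(\P(\bm Z\in K_2)\bigr).
\end{equation}
It is not needed for Lemma~\ref{lem:key} or for Parts 1 and 2 of Theorem~\ref{thm:main}.

\section{Proof of Lemma~\ref{lem:key}}

The claim is trivial if $w_0=0$ or $\P(\bm Z\in A)\in\{0,1\}$, so assume otherwise. Discard the indices $i\ge1$ with $w_i=0$. At least one index remains, because $A\neq\emptyset$. Set $\bt_0=\bm0_d$. On $[0,1)\times\R^d$ the function
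\[
u(t,\bm x)=\P(\bm x+\sqrt{1-t}\,\bm Z\in A)
\]
is smooth, takes values in $(0,1)$ and satisfies $\mathcal Lu=0$, where $\mathcal L=\partial_t+\frac12\Delta$. For $i=0,\dots,N$ define
\[
\ell_i(t,\bm x)=w_ie^{\bt_i'\bm x-t\|\bt_i\|_2^2/2},\qquad p_i(t,\bm x)=u(t,\bm x+(1-t)\bt_i),
\]
as well as $V_i=\ell_iI(p_i)>0$ and $\bm G_i=\ell_i\nabla p_i$. Gradients are taken in $\bm x$.

\emph{Step 1: An equation for $V_i$.} We have $\mathcal L\ell_i=0$, $\nabla\ell_i=\ell_i\bt_i$ and $\mathcal Lp_i=-\bt_i'\nabla p_i$. The product and chain rules therefore give
\begin{equation}\label{eq:LV}
\mathcal LV_i=\ell_iI'(p_i)\bigl(\mathcal Lp_i+\bt_i'\nabla p_i\bigr)+\tfrac12\ell_iI''(p_i)\|\nabla p_i\|_2^2=-\frac{\|\bm G_i\|_2^2}{2V_i}.
\end{equation}

\emph{Step 2: An identity for the $\bm G_i$.} Write $\bm Y=\bm x+\sqrt{1-t}\,\bm Z$. Completing the square shows that $\E[\ell_i(1,\bm Y)\one_A(\bm Y)]=\ell_i(t,\bm x)p_i(t,\bm x)$. Since $A=\{f>0\}$, it follows that
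\begin{equation}\label{eq:value}
\E[f(\bm Y)\vee0]=\sum_{i=1}^N\ell_ip_i-\ell_0p_0.
\end{equation}
The function $f\vee0$ is locally Lipschitz. Its gradient equals $\one_A\nabla f$ almost everywhere and grows at most exponentially. Hence the left-hand side of \eqref{eq:value} can be differentiated under the expectation, and its gradient is
\[
\E[\one_A(\bm Y)\nabla f(\bm Y)]=\sum_{i=1}^N\ell_ip_i\bt_i.
\]
The gradient of the right-hand side is $\sum_{i=1}^N\ell_ip_i\bt_i+\sum_{i=1}^N\bm G_i-\bm G_0$. Thus
\begin{equation}\label{eq:G}
\sum_{i=1}^N\bm G_i=\bm G_0\qquad\text{on }[0,1)\times\R^d.
\end{equation}

\emph{Step 3: Comparison.} Let $V=\sum_{i=1}^NV_i$ and $D=V_0-V$. The lemma asserts that $D(0,\bm0_d)\le0$. By \eqref{eq:G} and the Cauchy--Schwarz inequality, $\|\bm G_0\|_2^2\le V\sum_{i=1}^N\|\bm G_i\|_2^2/V_i$. Together with \eqref{eq:LV} this yields
\begin{equation}\label{eq:sub}
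\mathcal LD\ge\frac{\|\bm G_0\|_2^2}{2}\left(\frac1V-\frac1{V_0}\right),
\end{equation}
which is non-negative wherever $D\ge0$.

Suppose that $D(0,\bm0_d)>0$. Let $\bm B_t$ be a standard Brownian motion in $\R^d$, and let $\tau$ be the first time $t<1$ at which $D(t,\bm B_t)=0$, with $\tau=1$ if there is none. The process $D(t\wedge\tau,\bm B_{t\wedge\tau})$, $t<1$, takes values in $[0,w_0]$. By It\^o's formula and \eqref{eq:sub} it is a local submartingale and hence, being bounded, a submartingale. It vanishes on $\{\tau\le t\}$ and is at most $V_0(t,\bm B_t)$ otherwise. Consequently,
\[
D(0,\bm0_d)\le w_0\,\E I(u(t,\bm B_t))\qquad\text{for every }t<1.
\]
Now $u(t,\bm B_t)=\P(\bm B_1\in A\mid\bm B_s,\,s\le t)\to\one_A(\bm B_1)$ almost surely as $t\to1$. As $I(0)=I(1)=0$, the right-hand side tends to zero, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:main}}

After a linear change of variables we may assume that $\bS=\mathbf I_d$. Let $\bt_0=\bm0_d$, and let $\bt_1,\bt_2,\dots$ be distinct, non-zero and dense in $\R^d$. Fix $N$. Let $\mathcal C$ be the set of all $\bm v=(v_0,\dots,v_N)\in\R^{N+1}$ for which there is a test $\chi$ with
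\[
v_0\ge\pi_\chi(\bt_0)\qquad\text{and}\qquad v_i\le\pi_\chi(\bt_i),\quad i=1,\dots,N.
\]
We call $\chi$ a witness for $\bm v$. By the weak$^*$ compactness of the set of tests, the vectors $(\pi_\chi(\bt_i))_{i=0}^N$ form a compact convex set. As $\mathcal C$ is the sum of this set and a closed convex cone, it is closed and convex.

\emph{Step 1: Supporting hyperplanes.} Let $\bm y\in\mathcal C$ have witness $\chi$, and let $\bm\eta\ne\bm0$ satisfy $\bm\eta'\bm y\ge\bm\eta'\bm v$ for all $\bm v\in\mathcal C$. One stays in $\mathcal C$ when increasing $v_0$ or decreasing any other coordinate. Hence $\bm\eta=(-w_0,w_1,\dots,w_N)$ with all $w_i\ge0$. Taking $\bm v=(\pi_\chi(\bt_i))_{i=0}^N$ shows that $y_i=\pi_\chi(\bt_i)$ whenever $\eta_i\ne0$. It follows that $\chi$ maximizes
\[
\sum_{i=0}^N\eta_i\pi_\chi(\bt_i)=\E[\chi(\bm Z)f(\bm Z)]
\]
among all tests, with $f$ as in \eqref{eq:f}. Distinct exponential functions are linearly independent. So $f$ is a non-zero real analytic function, and its zero set is a Lebesgue null set. Therefore $\chi=\one\{f>0\}$ almost everywhere, which is a convex test because $f$ is convex. Lemma~\ref{lem:key} now gives
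\begin{equation}\label{eq:inward}
\sum_{i:\,\eta_i\ne0}\eta_iI(y_i)\ge0.
\end{equation}

\emph{Step 2: The flow stays in $\mathcal C$.} For $s\in[0,c]$ let $v_i(s)=T_s(\pi_\varphi(\bt_i))$. Then $\bm v(0)\in\mathcal C$ and $\dot v_i=-I(v_i)$. All $v_i(s)$ lie in a compact subset of $(0,1)$. There is hence an $M<\infty$ with $|I(v_i(s))-I(y)|\le M|v_i(s)-y|$ for all $i\le N$, $s\in[0,c]$ and $y\in[0,1]$.

Let $\bm y(s)$ be the point of $\mathcal C$ nearest to $\bm v(s)$, let $\bm\eta(s)=\bm v(s)-\bm y(s)$, and let $\rho(s)=\|\bm\eta(s)\|_2^2$. The squared distance to a closed convex set is continuously differentiable, and $\dot\rho=2\bm\eta'\dot{\bm v}$. If $\bm\eta(s)\ne\bm0$, then Step 1 applies to $\bm y(s)$ and $\bm\eta(s)$, so that \eqref{eq:inward} yields
\[
\dot\rho=-2\sum_{i:\,\eta_i\ne0}\eta_iI(v_i)\le-2\sum_{i:\,\eta_i\ne0}\eta_i\bigl(I(v_i)-I(y_i)\bigr)\le2M\rho.
\]
If $\bm\eta(s)=\bm0$, then $\dot\rho\le2M\rho$ holds trivially. Since $\rho(0)=0$, Gronwall's inequality gives $\rho(c)=0$. Thus $\bm v(c)\in\mathcal C$, and $v_0(c)=T_c(a)=\alpha$.

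\emph{Step 3: A convex test for all alternatives.} Decrease the zeroth coordinate of $\bm v(c)$ as far as possible within $\mathcal C$. The resulting point lies on the boundary of $\mathcal C$ and so has a supporting hyperplane. By Step 1 it has a convex witness. Hence there is a closed convex set $K_N$ with
\begin{equation}\label{eq:KN}
\P(\bm Z\notin K_N)\le\alpha,\qquad\P(\bm Z+\bt_i\notin K_N)\ge T_c(\pi_\varphi(\bt_i)),\quad i=1,\dots,N.
\end{equation}
As $\alpha<1$, all $K_N$ meet a fixed ball. By the Arzel\`a--Ascoli theorem, the convex functions $\mathrm{dist}(\cdot,K_N)$ converge locally uniformly along a subsequence. Let $K$ be the zero set of the limit, which is closed and convex.

Along this subsequence, a point outside $K$ eventually lies outside $K_N$. An interior point $\bm x$ of $K$ eventually lies in $K_N$. Indeed, if the closed ball of radius $r$ around $\bm x$ is contained in $K$ but $\bm x\notin K_N$, then separation provides a point of that ball at distance at least $r$ from $K_N$, and this can happen only finitely often. Since the boundary of a convex set is a null set, $\one_{K_N}\to\one_K$ almost everywhere.

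Let $\psi=1-\one_K$. By \eqref{eq:KN}, its size is at most $\alpha$ and $\pi_\psi(\bt_i)\ge T_c(\pi_\varphi(\bt_i))$ for all $i\ge1$. Power functions are continuous, so this inequality extends to all $\bt\in\R^d$. At $\bt=\bm0_d$ it shows that the size equals $\alpha$. This proves Parts 1 and 2.

\emph{Step 4: Stronger signals.} For $t\ge1$, convexity gives $K-\bt=t^{-1}(K-t\bt)+(1-t^{-1})K$. By \eqref{eq:ehrhard}, $\nu_\psi(\bt)\le t^{-1}\nu_\psi(t\bt)$. Part 3 now follows from Part 2. \qed

\section{Proofs of Corollary~\ref{cor:general}, Theorem~\ref{thm:comb} and Corollary~\ref{cor:cons}}

\begin{proof}[Proof of Corollary~\ref{cor:general}]
For Part 1, apply Part 3 of Theorem~\ref{thm:main} with $t=\sqrt{n'/n}\ge1$. For $\bm\mu\in\mathcal M$ it gives $\nu_\psi(\sqrt{n'}\bm\mu)\ge t[\Phi^{-1}(b)-\Phi^{-1}(a)]\ge\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)$.

For Part 2, suppose that $P_n$ is not contiguous with respect to $Q_n$. Along a subsequence there are then tests $\varphi_n$ of size at most some $a\in(0,1)$ with $b_n=\int\pi_{\varphi_n}\mathrm d\Pi_n\to1$. Let $s_n=\Phi^{-1}(b_n)/2\to\infty$. For large $n$, Theorem~\ref{thm:main} provides tests $\psi_n$ of size $T_{s_n}(a)\to0$ with $\pi_{\psi_n}\ge T_{s_n}(\pi_{\varphi_n})$. By Jensen's inequality, $\int\pi_{\psi_n}\mathrm d\Pi_n\ge T_{s_n}(b_n)=\Phi(s_n)\to1$. So the total variation distance tends to one along the subsequence. This excludes contiguity in either direction.
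\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comb}]
For Part 1, Theorem~\ref{thm:main} gives convex tests of size $\alpha_i$ with power at least $T_{c_i}(\pi_{\varphi_i})$. The intersection of their acceptance regions is closed and convex, and has null probability at least $1-\alpha$. If this probability exceeds $1-\alpha$, intersect further with a ball of suitable radius. The second inequality in \eqref{eq:comb} is \eqref{eq:additive}.

For Part 2, let $z_i=\Phi^{-1}(1-\alpha_i)$, $\varepsilon>0$ and $t\ge z_i\vee0$. Evaluating \eqref{eq:comb} at $t$ times the $i$th unit vector $\bm e_i$ gives
\[
e^{t(z_i+\varepsilon)-t^2/2}\,\E\bigl[(1-\psi(\bm Z))\one\{Z_i>z_i+\varepsilon\}\bigr]\le1-\pi_\psi(t\bm e_i)\le\Phi(z_i-t)\le e^{tz_i-t^2/2}.
\]
Letting $t\to\infty$ and then $\varepsilon\to0$ shows that $\psi=1$ almost everywhere on $\{x_i>z_i\}$. The union of these sets has null probability $1-\prod_i(1-\alpha_i)$.

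For Part 3, let $z=\Phi^{-1}(0.975)$ and $c=z-\Phi^{-1}(0.95)$. Part 1 with $\alpha_1=\alpha_2=0.025$ bounds the loss by $2\Phi(c/2)-1=0.12519\ldots$. For the converse, take $d=1$, $\bS=1$ and the two opposite one-sided $z$-tests. Let $t=z-c/2$. At each of $\pm t$, one of them has power $\Phi(c/2)$. By the Neyman--Pearson lemma, the average power over $\pm t$ of any test of size $0.05$ is at most that of the two-sided $z$-test, namely $\Phi(-c/2)+\Phi(c/2-2z)$. The last term is below $0.00009$, so the loss at $t$ or at $-t$ exceeds $0.1251$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
Choose $a_i\in(\alpha,1)$ above the limit superior of the sizes of $\varphi_{n,i}$. For the finitely many $n$ at which its size exceeds $a_i$, replace $\varphi_{n,i}$ by zero. Part 1 follows from \eqref{eq:comb} with $\alpha_i=2^{-i}\alpha$, because $T_{c_i}$ is continuous and $T_{c_i}(1)=1$. For Part 2, let $s_n=\Phi^{-1}(\inf_{\Theta_n}\pi_{\varphi_{n,1}})/2\to\infty$. For large $n$, Theorem~\ref{thm:main} gives tests of size $T_{s_n}(a_1)\to0$ whose power on $\Theta_n$ is at least $\Phi(s_n)$.
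\end{proof}

\section{Proof of Theorem~\ref{thm:pnorm}}

Let $\bm U\sim\mathsf N_k(\bm0_k,\bm R)$ and $F=\|\bm R\|_F$. For $p\in[2,\infty)$ define
\[
S_p(\bm x)=F^{-1}\sum_{j=1}^k\bigl(|x_j|^p-\E|Z|^p\bigr).
\]
Constants may depend on $p$, but not on $k$ or $\bm R$.

We repeatedly use the following bound. Let $\bm\xi_1,\dots,\bm\xi_k$ be centered, jointly Gaussian vectors in $\R^q$ with $\E\bm\xi_j\bm\xi_l'=R_{jl}\mathbf I_q$. Suppose that $e_j(\bm\xi_j)$ has mean zero, has variance at most $\sigma^2$ and is uncorrelated with $\bm\xi_j$. The last condition holds automatically if $e_j$ is even. The Hermite expansion of $e_j$ then starts at degree two, so that $|\E e_j(\bm\xi_j)e_l(\bm\xi_l)|\le R_{jl}^2\sigma^2$ by Mehler's formula. Hence
\begin{equation}\label{eq:mehler}
\E\Bigl(F^{-1}\sum_{j=1}^ke_j(\bm\xi_j)\Bigr)^2\le\sigma^2.
\end{equation}
In particular, $\E S_p(\bm U)^2\le C$.

\subsection{Two auxiliary results}

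\begin{lemma}\label{lem:anti}
For every $p\in[2,\infty)$,
\[
\lim_{\varepsilon\to0}\ \sup_{k,\bm R}\ \sup_{x\in\R}\ \P(x\le S_p(\bm U)\le x+\varepsilon)=0.
\]
\end{lemma}

\begin{proof}
We use decoupling as in \cite{costello}. Let $\bm U,\bm V^0,\bm V^1,\bm Y^0,\bm Y^1$ be independent $\mathsf N_k(\bm0_k,\bm R)$ vectors. For $s\in(0,1/2)$ and $i,l\in\{0,1\}$ set $\bm U^{il}=\sqrt{1-2s^2}\,\bm U+s\bm V^i+s\bm Y^l$, which has the distribution of $\bm U$. Let $\omega=\P(x\le S_p(\bm U)\le x+\varepsilon)$. Apply the Cauchy--Schwarz inequality twice conditionally on $\bm U$, and then Jensen's inequality. This shows that all four $S_p(\bm U^{il})$ lie in $[x,x+\varepsilon]$ with probability at least $\omega^4$. Hence
\[
\omega^4\le\P(|\Delta|\le2\varepsilon),\qquad\text{where }\Delta=\sum_{i,l}(-1)^{i+l}S_p(\bm U^{il}).
\]

The function $h(z)=|z|^p$ is twice continuously differentiable. Put
\[
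\Lambda=F^{-1}\sum_{j=1}^kh''(U_j)(V_j^0-V_j^1)(Y_j^0-Y_j^1).
\]
The $j$th summand of $F(\Delta/s^2-\Lambda)$ is a centered, even function of the $j$th coordinates of the five vectors, and this function does not depend on $j$ or $\bm R$. Its variance $\delta(s)$ tends to zero as $s\to0$, by Taylor's theorem and dominated convergence. By \eqref{eq:mehler}, $\E(\Delta/s^2-\Lambda)^2\le\delta(s)$.

Given $\bm U$, the variable $\Lambda$ is distributed as $2\sum_r\sigma_rZ_rZ_r'$. Here the $Z_r,Z_r'$ are independent standard normal, and the $\sigma_r$ are the eigenvalues of $F^{-1}\bm R^{1/2}\mathrm{diag}(h''(U_j))\bm R^{1/2}$. Thus
\[
\sigma^2:=\sum_r\sigma_r^2=\sum_{j,l}\frac{R_{jl}^2}{F^2}\,h''(U_j)h''(U_l).
\]
Consider any non-negative random variables, each of which is at most $2t$ with probability at most $\gamma$. By Markov's inequality, a convex combination of them is at most $t$ with probability at most $2\gamma$. Apply this first to $\sigma^2$, and then, given $\bm U$, to $\sum_r\sigma_r^2Z_r^2/\sigma^2$. It follows that $\sum_r\sigma_r^2Z_r^2$ is bounded away from zero in probability, uniformly in $k$ and $\bm R$. Four times this sum is the conditional variance of the conditionally normal variable $2\sum_r\sigma_rZ_rZ_r'$. Therefore $\gamma(t):=\sup_{k,\bm R}\P(|\Lambda|\le t)\to0$ as $t\to0$.

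For $2\varepsilon\le ts^2$ we obtain $\omega^4\le\gamma(2t)+\delta(s)/t^2$. Choosing first $t$, then $s$ and then $\varepsilon$ small proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cover}
There are numbers $a_i\in(0,1)$, $i\in\N$, and a map $(p,a)\mapsto i(p,a)$ from $[2,\infty]\times(0,1)$ to $\N$ with the following property. For every model \eqref{eq:model} and every weighting matrix $\bm W$ there are tests $\chi_i$ of size at most $a_i$ such that $\varphi^{\bm W}_{p,a}\le\chi_{i(p,a)}$ for all $p$ and $a$.
\end{lemma}

\begin{proof}
The family consists of the tests $\varphi^{\bm W}_{\infty,b}$ and
\[
\chi_{J,b}=\one\Bigl\{\max_{q\in J}S_q(\bm W\bm X)>\kappa_{J,b}\Bigr\}.
\]
Here $b\in(0,1)$ is rational, $J\subset[2,\infty)$ is a compact interval with rational endpoints, and $\kappa_{J,b}$ is the smallest critical value giving size at most $b$. For $p=\infty$, take any rational $b>a$.

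Let $p<\infty$ and write $\varphi^{\bm W}_{p,a}=\one\{S_p(\bm W\bm X)>x\}$. By Lemma~\ref{lem:anti} there is an $\varepsilon>0$, depending only on $p$ and $a$, with $\P(S_p(\bm U)\le x-\varepsilon)\ge2(1-a)/3$. Since $z\mapsto|z|^q\log|z|$ is even, \eqref{eq:mehler} gives $\E|\partial_qS_q(\bm U)|\le C$ for $q\in[2,p+1]$. If $p\in J\subset[2,p+1]$ and $J$ has length $|J|$, then
\[
\E\max_{q\in J}|S_q(\bm U)-S_p(\bm U)|\le C|J|.
\]
Choose such a $J$ with $C|J|/\varepsilon\le(1-a)/3$. Markov's inequality gives $\P(\max_{q\in J}S_q(\bm U)\le x)\ge(1-a)/3$. For rational $b\ge1-(1-a)/3$ it follows that $\kappa_{J,b}\le x$, and hence $\varphi^{\bm W}_{p,a}\le\chi_{J,b}$. The choice of $(J,b)$ depends only on $(p,a)$.
\end{proof}

\subsection{Proof of the theorem}

Part 2 follows by applying Corollary~\ref{cor:cons} to the families of Lemma~\ref{lem:cover} for all $\bm W_{n,l}$.

For Part 1, drop the index $n$, and set $M=F^{-1}\sum_jg_p(\vartheta_j)$ and $S=S_p(\bm U+\bm\vartheta)$. By Lemma~C.1 in \cite{kp23}, restated in Appendix~A of \cite{kp24}, one has $C^{-1}g_p(x)\le\E|Z+x|^p-\E|Z|^p\le Cg_p(x)$ for all $x\in\R$. Hence $M/C\le\E S\le CM$.

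To bound the standard deviation of $S$, fix $B\ge1$. If $|\vartheta_j|>B$, the standard deviation of $|U_j+\vartheta_j|^p$ is at most $C|\vartheta_j|^{p-1}\le Cg_p(\vartheta_j)/B$. If $|\vartheta_j|\le B$, write the centered summand as $\lambda_jU_j+e_j(U_j)$, where $\lambda_j=\E[Z|Z+\vartheta_j|^p]$. As a function of $\vartheta_j$, this coefficient is smooth and odd, so $|\lambda_j|\le C_B|\vartheta_j|$. The largest eigenvalue of $\bm R$ is at most $F$. Thus the sum of the linear terms, divided by $F$, has variance at most $C_B^2M$. The terms $e_j$ are covered by \eqref{eq:mehler}. Altogether,
\begin{equation}\label{eq:sd}
\mathrm{sd}(S)\le C_B(1+\sqrt M)+CM/B.
\end{equation}

Let $x_a$ be the $(1-a)$-quantile of $S_p(\bm U)$. For fixed $a$ it is bounded, by Chebyshev's inequality. If $M\to\infty$, then $\E S\to\infty$, and $\mathrm{sd}(S)/\E S\to0$ because $B$ in \eqref{eq:sd} is arbitrary. Hence $\P(S>x_a)\to1$ for every $a$.

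Conversely, let $M$ be bounded along a subsequence. By \eqref{eq:sd} there is an $x$ with $\P(S\le x)\ge1/2$ along it. Since $S_p$ is convex, \eqref{eq:ehrhard} shows that $z\mapsto x_{1-\Phi(z)}$ is convex. By Lemma~\ref{lem:anti}, its increment between $z=0$ and $z=1$ is at least some $\varepsilon_0>0$ depending only on $p$. Therefore $x_{1-\Phi(z)}\ge-C+\varepsilon_0z$ for $z\ge1$. For sufficiently small $a$ we thus have $x_a\ge x$ for all $n$, and the test of size $a$ is not consistent. \qed

\section{Proofs of Theorems~\ref{thm:white} and~\ref{thm:split}}

\begin{proof}[Proof of Theorem~\ref{thm:white}]
Take the acceptance region from Part 1 of Theorem~\ref{thm:comb}, and let $\psi_n$ accept on its intersection with $\{\bm x:\|\bm x\|_2^2\le2d\}$. It suffices to consider subsequences along which $\|\bt_n\|_2^2/d$ is bounded or tends to infinity.

In the first case, Lemma~C.3 in \cite{kp24} states that, under Assumption~\ref{as:kp}, $\P(\hat\bS_n^{-1/2}\bm H_n\in C)-\P(\bm Z+\bt_n\in C)\to0$ uniformly over convex Borel sets $C$. All claims then follow from \eqref{eq:comb}, the uniform continuity of $T_{c_i}$ and $\P(\|\bm Z\|_2^2>2d)\to0$.

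In the second case, note that $\E\|\bS_n^{-1/2}\bm H_n-\bt_n\|_2^2=d$. Therefore
\[
\|\hat\bS_n^{-1/2}\bm H_n\|_2\ge(1-o_\P(1))\bigl(\|\bt_n\|_2-O_\P(\sqrt d)\bigr),
\]
and $\E\hat\psi_n\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
The choice of $m$ ensures that $d^2/m\to0$ and $\delta_n:=d^{1/4}m/n\to0$. For each value $\bm\Gamma$ of $\tilde\bS_n$, let $K(\bm\Gamma)$ be the acceptance region that Theorem~\ref{thm:comb} provides for the tests $\varphi_{n,i}(\cdot\,;\bm\Gamma)$ in the model with covariance matrix $\bm\Gamma$. Set
\[
\tilde K(\bm\Gamma)=K(\bm\Gamma)\cap\bigl\{\bm x:\bm x'\bm\Gamma^{-1}\bm x\le d+\sqrt d/\delta_n\bigr\}.
\]
The test $\tilde\psi_n$ rejects if $\tilde{\bm H}_n=(n-m)^{-1/2}\sum_{i>m}\bm Y_{i,n}$ lies outside $\tilde K(\tilde\bS_n)$.

Under Assumption~\ref{as:iid}, Theorem~2.1 in \cite{fang} shows that the distribution of $\tilde{\bm H}_n$ and $\mathsf N_d(\sqrt{n-m}\,\bm\mu_n,\bS_n)$ differ by $O(d^{5/4}n^{-1/2}\log n)=o(1)$, uniformly over convex Borel sets.\footnote{Any other bound over convex sets can be substituted here; see \cite{zhilova} for recent ones. The remainder of the proof only needs $d^{9/4}/n\to0$.} The sample covariance matrix of $m$ copies of $\bS_n^{-1/2}\bm Y_{1,n}$ has mean squared Frobenius error $O(d^2/m)$. Hence $\|\bS_n^{-1/2}\tilde\bS_n\bS_n^{-1/2}-\mathbf I_d\|_F=o_\P(1)$. By Pinsker's inequality, normal distributions with a common mean and covariance matrices $\bS_n$ and $\tilde\bS_n$ are then $o_\P(1)$ apart in total variation. As $\tilde{\bm H}_n$ is independent of $\tilde\bS_n$, we obtain
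\begin{equation}\label{eq:cond}
\E[\tilde\psi_n\mid\tilde\bS_n]=\P\bigl(\tilde{\bm G}_n\notin\tilde K(\tilde\bS_n)\mid\tilde\bS_n\bigr)+o_\P(1),
\end{equation}
where $\tilde{\bm G}_n\sim\mathsf N_d(\sqrt{n-m}\,\bm\mu_n,\tilde\bS_n)$ given $\tilde\bS_n$. Under the null, Chebyshev's inequality shows that the conditional probability in \eqref{eq:cond} lies in $[\alpha,\alpha+2\delta_n^2]$. This proves Part 1.

For Part 2 it suffices to consider subsequences along which $\|\bt_n\|_2m/n$ tends to zero or is bounded away from zero. In the first case, the conditional distribution of $\tilde{\bm G}_n$ is within $o_\P(1)$ of the distribution of $\bm G_n$ in total variation. By \eqref{eq:comb}, the right-hand side of \eqref{eq:cond} is then at least
\[
T_{c_i}\bigl(\E[\varphi_{n,i}(\bm G_n;\tilde\bS_n)\mid\tilde\bS_n]\bigr)-o_\P(1).
\]
Taking expectations and using the convexity of $T_{c_i}$ gives the claim.

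In the second case, $\|\bt_n\|_2^2\ge\varepsilon\sqrt d/\delta_n^2$ for some $\varepsilon>0$. Given $\tilde\bS_n$, the variable $\tilde{\bm G}_n'\tilde\bS_n^{-1}\tilde{\bm G}_n$ has mean $d+\lambda_n$ and variance $2d+4\lambda_n$, where $\lambda_n=(1+o_\P(1))\|\bt_n\|_2^2$. It therefore exceeds $d+\sqrt d/\delta_n$ with probability tending to one, and $\E\tilde\psi_n\to1$.
\end{proof}

\end{document}
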